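# Iteratively reweighted kernel machines learn sparse functions from polylogarithmically many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted kernel machines (IRKM) alternate kernel ridge regression with a rescaling of the input coordinates. Zhu, Davis, Drusvyatskiy and Fazel proved that they learn a sparse function of leap complexity $k$ on the $d$-dimensional hypercube from $d^{k-1+\delta}$ samples. We show that, for fixed sparsity, the same iteration needs only $(\log d)^{3+o(1)}$ noisy samples, whatever the leap, when it is run on small batches drawn from one data set. The leap enters only the running time, which is $d^{k+1+\epsilon}$ for a suitable kernel and mixing parameter. No restarts or injected noise are used. The sampling fluctuations of the weight update find the new coordinates.

## 1 Introduction

Kernel ridge regression with a fixed inner-product kernel cannot exploit the fact that a target depends on few coordinates. Zhu, Davis, Drusvyatskiy and Fazel [1] showed that reweighting the coordinates between fits removes part of this limitation. The sample size in their main theorem is governed by the *leap complexity* $k$ of the target [2], the largest number of new coordinates that must be discovered at once. It is of order $d^{k-1+\delta}$, for any $\delta>0$.

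The exponent $k-1$ also appears in guarantees for neural networks trained online [2, 3], so it may look like the statistical price of learning features. We show that this is not so for IRKM.

> Run on small batches from a single data set, IRKM learns every fixed sparse function on the hypercube from polylogarithmically many samples, in polynomial time.

### 1.1 Summary of results

Given a kernel $K$ and weights $w\in\mathbb R^d_+$, let $K_w(x,z)=K(\sqrt w\odot x,\sqrt w\odot z)$. We study the iteration of [1], with its batches drawn from a stored sample.

**Algorithm 1: IRKM$(\alpha)$.** The input is a data set of size $N$, a batch size $n$, a kernel $K$, a ridge $\lambda$, a safeguard $\epsilon_{\rm s}$ and a mixing parameter $\alpha$. Start from $w=\mathbf 1_d$. For $t=1,\dots,T$:

1. Draw a batch $(x^{(i)},y_i)_{i\le n}$ from the data set, uniformly with replacement.
2. Compute $\beta=(K_w(X,X)+\lambda I)^{-1}y$ and $\hat f_t=K_w(\cdot,X)\beta$.
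3. Compute the empirical coordinate weights and the derivative norm (DN) weights,
$$G_j=\frac1n\sum_{i=1}^n\big(\partial_j\hat f_t(x^{(i)})\big)^2,\qquad H_j=\frac{w_j}{n}\,\beta^\top\frac{\partial K_w(X,X)}{\partial w_j}\beta .$$
4. Add $\epsilon_{\rm s}$ to every entry of both vectors and scale each to have sum $d$. Let $w$ be their average with weights $1-\alpha$ and $\alpha$.

**Theorem 1 (Informal).** *Let $f$ be a function of a fixed number of coordinates of $\{\pm1\}^d$, with leap complexity $k$. From $N=(\log d)^{3+o(1)}$ noisy samples, IRKM$(\alpha)$ returns a consistent estimate of $f$ after $d^{O(k)}$ iterations. For a suitable kernel and $\alpha$, $d^{k+\epsilon}$ iterations suffice. If $k=1$, then $\log d$ iterations suffice.*

The table compares the guarantees, counting operations with ordinary matrix multiplication.

| | Samples | Iterations | Operations |
|---|---|---|---|
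| [1, Theorem 9] | $d^{k-1+\delta}$ | $O(1)$ | $d^{2k-1+2\delta}$ for the kernel matrix alone |
| This paper, $k=1$ | $(\log d)^{3+o(1)}$ | $\log d$ | $d^{1+o(1)}$ |
| This paper, $k\ge2$ | $(\log d)^{3+o(1)}$ | $d^{k+\epsilon}$ | $d^{k+1+\epsilon}$ |

The saving in samples therefore costs nothing in the time exponent, which is smaller for every $k\ge3$. For $f=x_1x_2x_3+x_1x_2x_3x_4x_5x_6$, the sample size falls from $d^{2+\delta}$ to $(\log d)^{3+o(1)}$, and the work from more than $d^5$ to $d^{4+\epsilon}$. Some dependence on $\log d$ is unavoidable, since identifying one coordinate from binary labels takes $\Omega(\log d)$ samples.

The update rule is exactly that of [1]. Apart from reusing the data, we change only its inputs: the batch is small, the kernel is scaled by $1/n$, and the ridge and safeguard are set by (1) below. Our theorem is asymptotic and keeps the sparsity fixed. It does not cover the sparsity $d^s$, for small $s>0$, that [1] also allows.

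### 1.2 Further related works

**Feature learning with kernels.** IRKM descends from iteratively reweighted least squares [4] and recursive feature machines [5]. The sequel [6] recovers the subspace of a multi-index model from one kernel fit, with a sample size polynomial in $d$. Data reuse is analyzed in [7] for linear recursive feature machines. Variable selection at stationary points of a reweighted kernel objective is studied in [8]. To our knowledge, [1] gives the best earlier guarantee for IRKM.

**Samples versus time.** Regression trees learn leap-one functions from $O(\log d)$ samples [9]. For sparse parities, wide networks can trade samples for width and lucky initialization [10]. Logarithmic sample size is also classical for algorithms that enumerate sets of coordinates, and special-purpose algorithms for juntas and noisy parities are faster than enumeration [11]. Our result concerns a general-purpose kernel iteration that performs no enumeration.

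**Multiplicative noise.** Random multiplicative recursions have power-law tails [12], and Hodgkinson and Mahoney [13] proposed this as a source of exploration in stochastic optimization. We prove that such a mechanism operates in IRKM. Our time exponent uses the Gaussian product inequality, recently proved by Ouimet and Greaves [14]. Our analysis of a single regression follows the standard comparison of regularized covariance operators [15].

### 1.3 Outline

Sections 2 and 3 fix notation and definitions. Section 4 states the results and Section 5 sketches the argument. Complete proofs are in Appendices A–D.

## 2 Notation

We write $\chi_S(x)=\prod_{j\in S}x_j$, $\chi=(\chi_S)_{S\subset[d]}$ and $u^S=\prod_{j\in S}u_j$. The symbols $\mathbb E$, $\mathbb E_\nu$ and $\mathbb E_n$ denote averages over the population, the data set and the current batch. For a nonnegative diagonal matrix $W$, let $\|v\|_W^2=v^\top Wv$. Other norms are Euclidean, operator or population $L_2$ norms. Set
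$$L=\log d,\qquad \omega=\exp\sqrt{\log L}.$$
Thus $\omega=L^{o(1)}$, while $\omega$ eventually exceeds every power of $\log L$. Positive constants $c,C$ do not depend on $d$, and $\tilde O$ hides powers of $\log L$. The dimension $d$ is always sufficiently large.

## 3 Preliminaries on leap complexity

Write $f=\sum_Sb_S\chi_S$, and call the members of $\mathcal F=\{S:b_S\neq0\}$ the *monomials* of $f$. A *$k$-chain* is a sequence of monomials, each having at most $k$ elements outside the union of its predecessors. The *maximal $k$-leap component* $\mathsf L_kf$ is the sum of $b_S\chi_S$ over the monomials that occur in some $k$-chain. The function $f$ has leap complexity at most $k$ when $\mathsf L_kf=f$. These definitions agree with those of [1, 2].

## 4 Main results

**Assumption 1 (Data).** The input $x$ is uniform on $\{\pm1\}^d$. For an unknown set $J$ of $r$ coordinates, $(x_J,y)$ is independent of the other coordinates and its law does not depend on $d$. The label $y$ is sub-Gaussian. We put $f(x)=\mathbb E[y\mid x]$ and let $\ell\ge2$ bound its degree.

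This covers noiseless labels, additive Gaussian noise and random label flips.

**Assumption 2 (Kernel).** The series $g(t)=\sum_{m\ge0}g_mt^m$ has nonnegative coefficients and radius of convergence larger than one, and $g_0,\dots,g_\ell>0$.

The data set consists of $N$ independent samples, and we take
$$N=\lceil L^3\omega^{10}\rceil,\quad n=\lceil L^2\omega^7\rceil,\quad \lambda=(n\omega)^{-1/2},\quad \epsilon_{\rm s}=\frac1d,\quad K(x,z)=\frac1n\,g\Big(\frac{\langle x,z\rangle}d\Big).\tag{1}$$
These choices do not depend on $f$, $r$, the leap or the noise level.

For $\alpha\in(0,1)$, let $a=\alpha g'(0)/g'(1)\in(0,1)$. Define $\theta$ as the positive solution of
$$\mathbb E\,(aY^2)^\theta=1,\qquad Y\sim\mathcal N(0,1).\tag{2}$$
The function $s\mapsto\log\mathbb E(aY^2)^s$ is strictly convex, vanishes at $0$, is negative at $1$ and tends to infinity. Hence $\theta$ is unique and $\theta>1$. Moreover $\theta\to1$ as $a\to1$, because $\mathbb E|Y|^{2s}>1$ for every $s>1$.

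**Theorem 2 (Learning from polylogarithmically many samples).** *Suppose Assumptions 1 and 2 hold. Fix $\alpha\in(0,1)$, an integer $k\ge1$ and $\epsilon>0$. Put $T_1=\lceil\log d\rceil$, and $T_k=\lceil d^{k\theta+\epsilon}\rceil$ for $k\ge2$. With probability $1-o(1)$ the data set has the following property. For each $T\ge T_k$, Algorithm 1 with the parameters (1) satisfies*
$$\|\hat f_T-f\|\le\|f-\mathsf L_kf\|+(\log d)^{-1/2}$$
*with probability at least $1-d^{-\omega/2}$ over the batches.*

The guarantee is for the last iterate and has no upper limit on $T$, so no validation set or stopping rule is needed.

**Corollary 3.** *For every $k\ge1$ and $\epsilon>0$ there are $\alpha\in(0,1)$ and $\gamma>0$ with the following property. Under Assumption 1, IRKM$(\alpha)$ with $g(t)=e^{\gamma t}$ learns every $f$ of leap complexity at most $k$ to squared error $1/\log d$, with probability $1-o(1)$. It uses $(\log d)^{3+o(1)}$ samples and $O(d^{k+1+\epsilon})$ operations, or $d^{1+o(1)}$ operations if $k=1$.*

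The inequality of [14] affects only the exponent. Without it, Theorem 2 holds with $5/a$ in place of $\theta$; see the end of Appendix D.

## 5 Proof sketch of Theorem 2

This section is informal. Put $u=w/d$, a probability vector. The eigenvalue of $\chi_S$ is of order $u^S$, so the regression fits a monomial once $u^S\gtrsim\lambda$. The weights $G_j$ then keep its coordinates at constant weight, except with probability $d^{-\Omega(\omega)}$ per step. The DN weights bring a monomial to this point as soon as $u^S\gtrsim\lambda^2$. The task is to lift $u^S$ from about $d^{-k}$ to $\lambda^2$ when there is no usable signal.

**Climbing.** The DN update multiplies a small weight $u_j$ by at least about $az_j^2$. Here $z_j$ is the normalized batch correlation of $x_j$ with the residual, which is nearly Gaussian. A run of $O(\log d)$ favorable batches lifts $k$ given coordinates from $1/d$ to a fixed power of $\lambda$, and has probability at least about $d^{-k\theta}$.

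**Jumping.** The climb stalls near $u_j\approx\lambda$, because the regression starts to fit the spurious correlation. This leaves $u^S\approx\lambda^k$, which is too small for large $k$. However, an unusually large batch correlation with $\chi_U$, for $U\subset S$, lifts every coordinate of $U$ to about $\min(u^U/\lambda,\lambda/u^U)$. Applying this to two nested sets whose weight products straddle $\lambda$ gains a fixed power of $1/\lambda$ in $u^S$. Such a batch has probability $d^{-o(1)}$, and a bounded number of them suffice.

**Reusing data.** All estimates need only that the moments of the data set match those of the population to an accuracy well below $n^{-1/2}$. This is a single event, independent of the weights, and it holds once $N$ is slightly larger than $n\log d$.

## 6 Conclusion

For fixed sparsity, the leap does not determine the sample complexity of IRKM. Small batches explore the coordinates, and the gradient weights retain what is found. We have not shown that the power $3$ of the logarithm or the iteration exponent is optimal. Growing sparsity also remains open.

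# Appendix

We call $u=w/d$ the *state* and write $u'$ for the next state. Given the data set, the states form a Markov chain. With $G=\sum_jG_j$ and $H=\sum_jH_j$, its update is
$$u_j'=(1-\alpha)\frac{1/d+G_j}{1+G}+\alpha\frac{1/d+H_j}{1+H}.\tag{3}$$
Put $\rho=(n\lambda)^{-1/2}$ and $\delta_N=3(\log L)^2\sqrt{L/N}$. From (1),
$$\lambda\sim\frac1{L\omega^4},\quad n\lambda\sim L\omega^3,\quad n\lambda^2=\frac1\omega,\quad \rho^2=\sqrt{\frac\omega n},\quad \frac{\delta_N}\lambda=\tilde O(\omega^{-1}),\quad \delta_N\sqrt n=\tilde O(\omega^{-3/2}).\tag{4}$$
All constants and limits below are uniform over states and over the regular data sets of Section A.2.

## A One regression: kernel expansion and isometric properties

### A.1 Exact formulas

Let $\langle x,z\rangle_u=\sum_ju_jx_jz_j$. Let $p_m(S)$ be the probability that $S$ is the set of indices occurring an odd number of times in $m$ independent draws from $u$. We regard it as a homogeneous polynomial of degree $m$ in $u$. Expanding powers gives
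$$g(\langle x,z\rangle_u)=\sum_S\mu_S\chi_S(x)\chi_S(z),\qquad \mu_S=\sum_mg_mp_m(S).$$
Put $\mu_{S,j}=u_j\,\partial\mu_S/\partial u_j\ge0$ and $\tilde\mu_S=\sum_j\mu_{S,j}=\sum_mmg_mp_m(S)$. Define
$$P_S=\frac{\mu_S}{\mu_S+\lambda},\quad P_{S,j}=\frac{\mu_{S,j}}{\mu_S+\lambda},\quad \tilde P_S=\frac{\tilde\mu_S}{\mu_S+\lambda},\quad W_S=P_S+\tilde P_S,\quad s_S=\frac{\mu_S}{(\mu_S+\lambda)^2}.$$
We treat $P,\tilde P,W$ as diagonal matrices. Note that
$$\tfrac14\min(\mu_S/\lambda^2,1/\mu_S)\le s_S\le\min(\mu_S/\lambda^2,1/\mu_S).\tag{5}$$

**Lemma 4.**

(a) *$\mu_S\le g(1)$, $\mu_{\{j\}}\ge g'(0)u_j$, and $\mu_{S,j}\ge\mu_S$ for $j\in S$.*

(b) *If $|S|\le\ell$, then $cu^S\le\mu_S\le Cu^S$ and $\tilde\mu_S\le C\mu_S$.*

(c) *$\operatorname{tr}\tilde P\le g'(1)/\lambda$, $\sum_S(1+|S|)W_S\le C/\lambda$, $\max_SW_S=\tilde O(1)$ and $W_\emptyset\ge1/2$.*

*Proof.* For (a), use $p_m(S)\le1$ and $p_1(\{j\})=u_j$, and note that $u_j$ divides every term of $p_m(S)$ when $j\in S$. For (b), use $p_{|S|}(S)=|S|!\,u^S$ and the union bound $p_m(S)\le m^{|S|}u^S$.

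The first two bounds in (c) hold because $p_m$ is a probability distribution on sets of size at most $m$. Since $g_m$ decays geometrically, some $m_0=O(\log(1/\lambda))$ satisfies $\sum_{m>m_0}mg_m\le\lambda$. Then $\tilde\mu_S\le m_0\mu_S+\lambda$, which gives the third. The last follows from $\mu_\emptyset\ge g_0\ge\lambda$. ∎

For a function $\phi(x,y)$, let $Z(\phi)=(\mathbb E_n-\mathbb E)[\phi\chi]$. Define
$$f_u=\sum_SP_Sb_S\chi_S,\quad \xi=y-f_u,\quad \zeta=Z(\xi),\quad \eta=Z(y-\hat f),\quad \Delta=\mathbb E_n[\chi\chi^\top]-I .$$
In the definition of $\eta$, the population mean treats $\hat f$ as fixed.

**Lemma 5.** *For every batch, $\mathbb E_n[\beta\chi_S]=(b_S+\eta_S)/(\mu_S+\lambda)$ and $\eta=\zeta-\Delta P\eta$. On the hypercube,*
$$\hat f=\sum_SP_S(b_S+\eta_S)\chi_S,\qquad x_j\partial_j\hat f=\sum_SP_{S,j}(b_S+\eta_S)\chi_S,\qquad H_j=\sum_S\frac{\mu_{S,j}(b_S+\eta_S)^2}{(\mu_S+\lambda)^2}.$$
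*In particular,*
$$H_j\ge s_S(b_S+\eta_S)^2\qquad\text{for }j\in S.\tag{6}$$

*Proof.* Put $m_S=\mathbb E_n[\beta\chi_S]$. The kernel expansion and its derivative in $u_j$ give
$$\hat f=\sum_S\mu_Sm_S\chi_S,\qquad x_j\partial_j\hat f=\sum_S\mu_{S,j}m_S\chi_S,\qquad H_j=\sum_S\mu_{S,j}m_S^2.$$
Since $\lambda\beta_i=y_i-\hat f(x^{(i)})$, we have $\lambda m_S=\eta_S+b_S-\mu_Sm_S$, which determines $m_S$. Applying $Z$ to $y-\hat f=\xi-\sum_SP_S\eta_S\chi_S$ gives the equation for $\eta$. Lemma 4(a) gives (6). ∎

### A.2 Regular data sets and good batches

Call the data set *regular* if:

- **(R1)** every label satisfies $|y|\le\log L$;
- **(R2)** $|(\mathbb E_\nu-\mathbb E)[y^p\chi_S]|\le\delta_N\sqrt{1+|S|}$ for all $S\subset[d]$ and $p\in\{0,1,2\}$;
- **(R3)** the inputs of any two different data points satisfy $|\langle x,x'\rangle|\le d/(2n)$.

**Lemma 6.** *The data set is regular with probability $1-o(1)$.*

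*Proof.* Condition (R1) fails with probability at most $2Ne^{-c\log^2L}$, and (R3) with probability at most $2N^2e^{-d/(8n^2)}$. Chebyshev's inequality gives (R2) for the finitely many $S\subset J$. For $S\not\subset J$, condition on all pairs $(x_J,y)$ and assume (R1). The values of $\chi_S$ are then independent uniform signs, so Hoeffding's inequality bounds each failure probability by $2d^{-4|S|}$. These bounds sum to $o(1)$. ∎

From now on a regular data set is fixed. Call $\phi$ *tame* if it is a linear combination of $y$ and $(\chi_S)_{S\subset J}$ with coefficients bounded by a constant. The function $\xi$ is tame. For tame $\phi$, regularity and Lemma 4(c) give $|\phi|=\tilde O(1)$ on the data set, and
$$\mathbb E_\nu\phi^2=\mathbb E\phi^2+O(\delta_N),\qquad \|(\mathbb E_\nu-\mathbb E)[\phi\chi]\|_W\le\frac{C\delta_N}{\sqrt\lambda}=\tilde O(\omega^{-3/2})\rho.\tag{7}$$
Let $\Psi=W^{1/2}\chi$ and $M=\mathbb E_\nu\Psi\Psi^\top$. Bounding the Frobenius norm with (R2) gives
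$$\|M-W\|\le C\delta_N/\lambda=\tilde O(\omega^{-1}),\qquad\text{and so}\qquad\|M\|=\tilde O(1).\tag{8}$$

Call a batch, and the step that uses it, *good* at the state $u$ if:

- **(G1)** $\|W^{1/2}\Delta W^{1/2}\|\le\omega^{-3/4}$;
- **(G2)** $|Z(1)_S|\le L^{-1/2}$ and $|Z(y)_S|\le L^{-1/2}$ for all $S\subset J$;
- **(G3)** $\|\zeta\|_W\le C\rho$, and $\|Z(\chi_S)\|_W\le C\rho$ for all $S\subset J$;
- **(G4)** $\|\zeta\|_{\tilde P}\le\big(\sqrt{g'(1)\mathbb E\xi^2}+\omega^{-1}\big)\rho$.

**Lemma 7.** *At every state, the batch is good with probability at least $1-Ce^{-L\omega}$.*

*Proof.* For (G1), apply Lemma 17 to the matrices $\Psi_i\Psi_i^\top-M$, with $b=\operatorname{tr}W\le C/\lambda$ and $V=n(\operatorname{tr}W)M$. We have $\|V\|=\tilde O(n/\lambda)$ and $\operatorname{tr}V/\|V\|\le2\operatorname{tr}W$. At $t=n\omega^{-3/4}/2$ the failure probability is at most
$$\frac C\lambda\exp\big(-n\lambda\omega^{-3/2}/\tilde O(1)\big)\le e^{-L\omega}.$$
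Adding the bias (8) gives (G1). Condition (G2) follows from (R1), (R2) and Hoeffding's inequality, since $n/L\ge L\omega^7$.

Now let $\phi$ be tame and $D\in\{W,\tilde P\}$. Apply Lemma 16 with $t=L\omega$ to the vectors $\phi D^{1/2}\chi$, centered under $\nu$. Here $b=\tilde O(\lambda^{-1/2})$, and $\sigma^2=\tilde O(1)$ by (8). The expected norm of the sum is at most $\sqrt{n\,\mathbb E_\nu\phi^2\operatorname{tr}D}\le C\sqrt{n/\lambda}$. After division by $n$, the two deviation terms in Lemma 16 are $\tilde O(\omega^{-5/4})\rho$ and $\tilde O(\omega^{-5/2})\rho$, by (4). Together with (7), this shows that
$$\|Z(\phi)\|_D\le\sqrt{\mathbb E\phi^2\operatorname{tr}D/n}+\omega^{-1}\rho$$
with probability at least $1-e^{-L\omega}$. Lemma 4(c) now gives (G3) and (G4). ∎

**Lemma 8 (One step).** *For a good batch:*

(a) *$\|\eta\|_W\le C\rho$, $\|\eta-\zeta\|_W\le C\omega^{-3/4}\rho$ and $\|\hat f-f_u\|\le C\rho$.*

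(b) *For $S\subset J$, $|\zeta_S|\le CL^{-1/2}$ and $|\eta_S-\zeta_S|\le C\rho^2$. In particular $\eta_S=o(1)$.*

(c) *$G\le C$. If $j\in S\in\mathcal F$ and $\mu_S\ge\lambda$, then $G_j\ge b_S^2/5$.*

(d) *$\sqrt H\le C\max_{S\in\mathcal F}\sqrt{s_S}+\big(\sqrt{g'(1)\mathbb E\xi^2}+o(1)\big)\sqrt\omega$.*

*Proof.* (a) Since $P\le W$, Lemma 5 and (G1) give $\|\eta-\zeta\|_W\le\omega^{-3/4}\|\eta\|_W$. Now use (G3) and $\|\hat f-f_u\|=\|P\eta\|\le\|\eta\|_W$.

(b) The first bound follows from (G2) by linearity. For the second, $\zeta_S-\eta_S=\langle Z(\chi_S),P\eta\rangle$, whose absolute value is at most $\|Z(\chi_S)\|_W\|\eta\|_W$.

(c) Write $x_j\partial_j\hat f=F_j+\Xi_j$, with $F_j=\sum_SP_{S,j}b_S\chi_S$ and $\Xi_j=\sum_SP_{S,j}\eta_S\chi_S$. By (G1) and $\sum_jP_{S,j}^2\le W_S^2$,
$$\sum_j\mathbb E_n\Xi_j^2\le\sum_S(W_S+\omega^{-3/4})W_S\eta_S^2=\tilde O(\rho^2)=o(1).$$
By (G2), $\mathbb E_nF_j^2=(1+o(1))\sum_{S\in\mathcal F}P_{S,j}^2b_S^2$, uniformly in $j$. The sum over $j$ is bounded by Lemma 4(b). If $j\in S$ and $\mu_S\ge\lambda$, then $P_{S,j}\ge1/2$. The triangle inequality gives both claims.

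(d) Lemma 5, Lemma 4(b) and the triangle inequality give
$$\sqrt H\le C\max_{S\in\mathcal F}\sqrt{s_S}+\lambda^{-1/2}\|\eta\|_{\tilde P}.$$
Apply (G4), part (a) and $\rho^2/\lambda=\omega$. ∎

## B Proofs of main results

### B.1 Supporting propositions

By (3) and Lemma 8(c), there is $c_0\in(0,1)$ such that every good step satisfies
$$u_j'\ge c_0/d\ \text{ for all }j,\qquad u_j'\ge c_0\ \text{ whenever }j\in S\in\mathcal F\text{ and }\mu_S(u)\ge\lambda.\tag{9}$$
Say that a monomial is *held* at $u$ if all its coordinates have weight at least $c_0$. Let $A(u)$ be the union of the held monomials. A monomial is held exactly when it is contained in $A(u)$, and then $\mu_S\ge c\ge\lambda$. Hence (9) shows that
$$A(u')\supset A(u)\quad\text{after every good step.}\tag{10}$$

Let $A\subset J$ be a set that fails to contain some monomial. The *quiet states* associated with $A$ are
$$\mathcal Q_A=\Big\{u:\ \min_ju_j\ge c_0/d,\quad A(u)=A,\quad \mu_S(u)\le\lambda^2\text{ for all }S\in\mathcal F\text{ with }S\not\subset A\Big\}.$$
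The next four propositions are proved in Appendix C.

**Proposition 9 (Capture).** *If a monomial that is not held has $\mu_S(u)>\lambda^2$, then two good steps strictly enlarge $A(u)$.*

**Proposition 10 (One missing coordinate).** *If some monomial has $|S\setminus A|=1$, the chain cannot remain in $\mathcal Q_A$ through $\lceil L/\log L\rceil$ good steps.*

**Proposition 11 (Climb).** *Let $B\subset J\setminus A$ satisfy $1\le|B|\le k$ and $\{j\}\notin\mathcal F$ for all $j\in B$. For each $\epsilon>0$ there is a time $t\le CL$ such that the following holds from every state in $\mathcal Q_A$. With probability at least $d^{-k\theta-\epsilon}$, the chain leaves $\mathcal Q_A$ by time $t$ or satisfies $\min_{j\in B}u_j\ge\lambda^4$ at time $t$.*

**Proposition 12 (Jump).** *Let $u\in\mathcal Q_A$, and let $S\not\subset A$ be a monomial. With probability at least $d^{-o(1)}$, we have $(u')^S\ge\lambda^{-1/(2\ell)}u^S$.*

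### B.2 Proof of Theorem 2

Call $A$ *incomplete* if it fails to contain some monomial of $\mathsf L_kf$. Take a $k$-chain containing that monomial, and let $S$ be its first member not contained in $A$. Then $1\le|S\setminus A|\le k$.

**Leaving the quiet states.** We claim that, for incomplete $A$, the chain started anywhere in $\mathcal Q_A$ leaves it within $CL$ steps with probability at least $d^{-k\theta-\epsilon/2}$.

If some monomial has exactly one coordinate outside $A$, this follows from Proposition 10 and Lemma 7. Otherwise Proposition 11 applies to $B=S\setminus A$. With probability at least $d^{-k\theta-\epsilon/4}$, the chain then leaves $\mathcal Q_A$ or reaches a state with $u^S\ge\lambda^{4\ell}$. From there, $8\ell^2$ successive jumps as in Proposition 12 would give $u^S\ge1$. This is impossible in $\mathcal Q_A$, by Lemma 4(b). So the chain leaves within these steps with probability at least $d^{-o(1)}$, and the claim follows.

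Put $\tau=\lceil L/\log L\rceil$ if $k=1$, and $\tau=\lceil d^{k\theta+3\epsilon/4}\rceil$ otherwise. The probability of remaining in $\mathcal Q_A$ for $\tau$ steps is at most $C\tau e^{-L\omega}$ in the first case, by Proposition 10. In the second it is at most $\exp(-d^{\epsilon/4}/(CL))$, by the claim and the Markov property.

**The last $T_k$ iterations.** Condition on the state at the start of these iterations, which may be arbitrary. By Lemma 7, the strong Markov property and a union bound over $A\subset J$, the following both hold with probability at least $1-d^{-\omega/2}$:

- all $T_k$ batches are good;
- for every incomplete $A$, the first visit to $\mathcal Q_A$ after the initial step ends within $\tau$ steps.

On this event, $\min_ju_j\ge c_0/d$ after the initial step, and $A(u)$ never shrinks. While $A(u)=A$ is incomplete, a state outside $\mathcal Q_A$ therefore meets the hypothesis of Proposition 9. So each incomplete value of $A(u)$ is enlarged within $\tau+2$ steps.

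There are at most $r$ enlargements, and $1+r(\tau+2)\le T_k-1$. Hence every monomial of $\mathsf L_kf$ is held at the state $u$ used in iteration $T$. For these monomials $1-P_S\le C\lambda$, and for the others $0\le1-P_S\le1$. Lemma 8(a) gives
$$\|\hat f_T-f\|\le\|f_u-f\|+C\rho\le\|f-\mathsf L_kf\|+C\lambda+C\rho.$$
The last two terms are $o(L^{-1/2})$. Lemma 6 completes the proof. ∎

### B.3 Proof of Corollary 3

For $g(t)=e^{\gamma t}$ we have $a=\alpha e^{-\gamma}$. Choose $\alpha$ near $1$ and $\gamma$ near $0$ so that $k\theta\le k+\epsilon/3$, and apply Theorem 2 with $\epsilon/3$. One iteration takes $O(n^2d+n^3)=d^{1+o(1)}$ arithmetic operations and evaluations of $g$ and $g'$. ∎

## C Proofs of the propositions

### C.1 Proof of Proposition 9

Among the monomials that are not held, let $S$ maximize $s_S$. By the hypothesis and (5), $s_S\ge c$. Every held monomial $S'$ has $s_{S'}\le C$. So Lemma 8(d) gives $1+H\le C\omega s_S$.

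By (6) and Lemma 8(b), $H_j\ge cs_S$ for $j\in S$. Hence $u_j'\ge c/\omega$ for these $j$, and $\mu_S(u')\ge c\omega^{-\ell}\ge\lambda$. By (9), $S$ is held after the second good step. By (10), no held monomial has been lost. ∎

### C.2 Steps from a quiet state

Fix $A$. Let $f_A=\sum_{S\subset A}b_S\chi_S$ and $v=\mathbb E(y-f_A)^2$. Then $v>0$, because some monomial is not contained in $A$. Let $\mathcal F^c$ be the family of subsets of $J$ that are not monomials, and define
$$z_S=\sqrt{n/v}\;\mathbb E_n[(y-f_A)\chi_S],\qquad S\in\mathcal F^c.$$
These variables depend on the batch but not on the state.

**Lemma 13.** *There is a fixed centered Gaussian vector $(Y_S)_{S\in\mathcal F^c}$ with unit variances to which $z$ converges in law. The same holds if $z$ is formed from a batch of any size $m\in[L,n]$ in place of $n$.*

*Proof.* Under $\nu$, the summands $(y-f_A)\chi_S/\sqrt v$ are $O(\log L)$ and have mean $O(\delta_N)=o(n^{-1/2})$. By (R2), their covariances tend to $\mathbb E[(y-f_A)^2\chi_S\chi_{S'}]/v$. Apply Lindeberg's theorem. ∎

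**Lemma 14.** *For a good step from $u\in\mathcal Q_A$:*

(a) *For every set $S$ and every $j\in S$,*
$$u_j'\ge(1-o(1))\,\frac{\alpha}{g'(1)}\,\lambda^2s_S\cdot\frac nv(b_S+\eta_S)^2 .$$

(b) *$u_j'\ge cu_j$ for every $j$.*

(c) *$\zeta_S=\sqrt{v/n}\,z_S+o(n^{-1/2})$ for $S\in\mathcal F^c$.*

*Proof.* Each monomial has $\mu_S\ge c$ or $\mu_S\le\lambda^2$. Hence $s_S\le C$ on $\mathcal F$, and all coefficients of $f_A-f_u$ are $O(\lambda)$. In particular $\mathbb E\xi^2=v+o(1)$, and Lemma 8(d) gives
$$1+H\le(1+o(1))\,g'(1)\,v\,\omega .\tag{11}$$
Part (a) follows from (3), (6) and $1/\omega=n\lambda^2$. For (c), the difference is $Z(f_A-f_u)_S$, which is $O(\lambda L^{-1/2})=o(n^{-1/2})$ by (G2).

For (b), put $e_i=\beta_ix^{(i)}_j$. The Schur product theorem and $\min_{l}u_l\ge c_0/d$ give
$$H_j=\frac{u_j}{n^2}\sum_{i,i'}e_ie_{i'}\,g'(\langle x^{(i)},x^{(i')}\rangle_u)\ge\frac{2g_2c_0u_j}{n^2}\sum_{i,i'}e_ie_{i'}\frac{\langle x^{(i)},x^{(i')}\rangle}d .$$
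Two copies of the same data point have the same $e_i$, because $\lambda\beta_i=y_i-\hat f(x^{(i)})$. Such pairs contribute nonnegatively. By (R3), the last sum is therefore at least
$$\sum_ie_i^2-\frac1{2n}\Big(\sum_i|e_i|\Big)^2\ge\frac n2\,\mathbb E_n\beta^2.$$
For a monomial $S\not\subset A$, Lemma 5 and Lemma 8(b) give $\mathbb E_n\beta^2\ge(\mathbb E_n[\beta\chi_S])^2\ge c/\lambda^2$. Thus $H_j\ge c\omega u_j$, and (11) proves (b). ∎

Lemma 8(b) bounds $\eta_S-\zeta_S$ by $C\sqrt{\omega/n}$. The climb needs a slightly better estimate, but only in probability.

**Lemma 15.** *If $u\in\mathcal Q_A$ and $\{j\}\in\mathcal F^c$, then $\sqrt{n/v}\,\eta_{\{j\}}-z_{\{j\}}\to0$ in probability.*

*Proof.* By Lemmas 7 and 14(c), it suffices to show that
$$\zeta_{\{j\}}-\eta_{\{j\}}=\langle Z(x_j),P\zeta\rangle+\langle Z(x_j),P(\eta-\zeta)\rangle$$
is $o(n^{-1/2})$ in probability. On a good batch the second term is $O(\omega^{-3/4}\rho^2)=O(\omega^{-1/4}n^{-1/2})$.

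For the first term, put $U=x_jP^{1/2}\chi$ and $V=\xi P^{1/2}\chi$. Let $U^\circ=U-\mathbb E_\nu U$ and $V^\circ=V-\mathbb E_\nu V$. On a good batch, (7) and (G3) give
$$\langle Z(x_j),P\zeta\rangle=\frac1{n^2}\sum_{i,i'}\langle U_i^\circ,V_{i'}^\circ\rangle+O\big(\rho\,\delta_N/\sqrt\lambda\big).$$
The error equals $O(n^{-1/2}\delta_N/\lambda)=o(n^{-1/2})$.

The part of the normalized sum with $i\ne i'$ has second moment at most
$$\frac2{n^2}\,\|\mathbb E_\nu UU^\top\|\;\mathbb E_\nu\|V\|^2=\tilde O\Big(\frac1{n^2\lambda}\Big)=o(1/n).$$
Here we used (8) and the fact that terms with different unordered pairs $\{i,i'\}$ are uncorrelated.

For $i=i'$, Bessel's inequality and (7) give $\|\mathbb E_\nu U\|+\|\mathbb E_\nu V\|\le C$. Also $\|U\|+\|V\|=\tilde O(\lambda^{-1/2})$ and $\langle U,V\rangle=(\operatorname{tr}P)x_j\xi$. The diagonal part is therefore
$$\frac{\operatorname{tr}P}n\,\mathbb E_n[x_j\xi]+\tilde O\Big(\frac1{n\sqrt\lambda}\Big).$$
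Since $b_{\{j\}}=0$, we have $\mathbb E_n[x_j\xi]=\zeta_{\{j\}}=O(L^{-1/2})$ on a good batch. Since $\operatorname{tr}P/n\le C\sqrt{\omega/n}$, both terms are $o(n^{-1/2})$. ∎

### C.3 Proof of Proposition 10

Let $S\setminus A=\{j\}$. In $\mathcal Q_A$ we have $\lambda^2s_S\ge\mu_S/4\ge cu_j$. On a good batch $(b_S+\eta_S)^2\ge c$, so Lemma 14(a) gives $u_j'\ge cnu_j\ge L^2u_j$. After $\lceil L/\log L\rceil$ such steps we would have $u_j\ge c_0d>1$. ∎

### C.4 Proof of Proposition 11

For every state and every $j$,
$$\lambda^2s_{\{j\}}\ge(1-o(1))\,g'(0)\min(u_j,\lambda^3).$$
Indeed, if $\mu_{\{j\}}\le\lambda^{3/2}$, the left side is $(1-o(1))\mu_{\{j\}}$ and Lemma 4(a) applies. Otherwise it is at least $c\lambda^2$, by (5).

Hence, by Lemma 14(a), every step from $\mathcal Q_A$ satisfies
$$u_j'\ge a\,\tilde z_j^{\,2}\min(u_j,\lambda^3),\qquad j\in B.\tag{12}$$
Here $\tilde z_j=(1-o(1))\sqrt{n/v}\,\eta_{\{j\}}$ on a good batch, and $\tilde z_j=0$ otherwise. For steps from outside $\mathcal Q_A$, set $\tilde z_j=z_{\{j\}}$. Lemmas 7, 13 and 15 show that $\tilde z_j-z_{\{j\}}\to0$ in probability, uniformly in the state.

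Apply Lemma 19 to $(Y_{\{j\}})_{j\in B}$ with $\epsilon/2$, obtaining constants $m$, $\Gamma$ and $\epsilon_0$. The vectors $z$ of successive batches are independent. So the vectors $\tilde z$ of $m$ successive steps converge jointly in law to $m$ independent copies of this Gaussian vector. The event in Lemma 19 is open. By the portmanteau theorem, it holds for $\tilde z$ with probability at least $\Gamma^{-k\theta-\epsilon/2}$, from any starting state.

On that event, either the chain leaves $\mathcal Q_A$ during the $m$ steps, or iterating (12) shows that each $u_j$ with $j\in B$ is replaced by at least
$$\min\big(\Gamma u_j,\ (a\epsilon_0^2)^m\lambda^3\big)\ge\min(\Gamma u_j,\lambda^4).$$
Initially $u_j\ge c_0/d$, so $\lceil\log(d/c_0)/\log\Gamma\rceil$ such blocks suffice. By the Markov property, they occur in succession with probability at least $(\Gamma d/c_0)^{-k\theta-\epsilon/2}\ge d^{-k\theta-\epsilon}$. ∎

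### C.5 Proof of Proposition 12

**A batch with large correlations.** Put $R=\lfloor L/\omega\rfloor$. The support of the Gaussian vector $Y$ in Lemma 13 is a linear space on which no coordinate vanishes identically. So there are signs $\sigma_S$ and $p>0$ such that $\sigma_SY_S>2$ for all $S\in\mathcal F^c$ with probability at least $2p$.

Split the batch into $R$ groups, each of size at least $\lfloor n/R\rfloor\ge\max(L,n/(4R))$. By Lemma 13, each group has probability at least $p$ of satisfying
$$\sigma_S\sum_{i\in\text{group}}\big(y_i-f_A(x^{(i)})\big)\chi_S(x^{(i)})\ge\sqrt{vn/R}\qquad\text{for all }S\in\mathcal F^c.$$
The groups are independent. If all of them satisfy this, then $|z_S|\ge\sqrt R$ for all $S\in\mathcal F^c$. The batch has this property and is good with probability at least $p^R-Ce^{-L\omega}=d^{-o(1)}$.

For such a batch, Lemmas 8(b) and 14(c) give $(b_U+\eta_U)^2\ge cR/n$ for every $U\subset J$, whether or not $U$ is a monomial. Lemma 14(a) and (5) then give
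$$u_j'\ge cR\lambda\,\min(\mu_U/\lambda,\ \lambda/\mu_U)\qquad\text{for }j\in U\subset S.$$

**The product of the weights increases.** Write $u_j=\lambda^{h_j}$ and $u_j'=\lambda^{h_j'}$, and put $h(U)=\sum_{j\in U}h_j$. We have $R\lambda\sim\omega^{-5}=\lambda^{o(1)}$. So the last display, Lemma 4(b) and Lemma 14(b) give
$$h_j'\le|1-h(U)|+o(1)\quad\text{for }j\in U\subset S,\qquad h_j'\le h_j+o(1)\quad\text{for all }j.\tag{13}$$
Since $u$ is quiet, $h(S)\ge2-o(1)$. Order $S$ arbitrarily. Let $U$ be the longest initial segment with $h(U)<1$, possibly empty, and let $i$ be the next element. Put $q=1-h(U)\in(0,1]$.

Applying (13) to $U\cup\{i\}$ gives $h_i'\le h_i-q+o(1)$. Applying it to $U$, which has at most $\ell-1$ elements, gives
$$h'(U)\le\min\big(1-q,\ (\ell-1)q\big)+o(1).$$
Every other exponent increases by at most $o(1)$. Therefore
$$h(S)-h'(S)\ge q+\max(0,1-\ell q)-o(1)\ge\frac1\ell-o(1)\ge\frac1{2\ell}.\qquad∎$$

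## D Technical lemmas

**Lemma 16 (Bousquet [16], for Euclidean norms).** *Let $X_1,\dots,X_n$ be i.i.d. centered random vectors with $\|X_i\|\le b$ and $\|\mathbb EX_iX_i^\top\|\le\sigma^2$. Put $V=\|\sum_iX_i\|$. For $t>0$, with probability at least $1-e^{-t}$,*
$$V\le\mathbb EV+\sqrt{2t(n\sigma^2+2b\,\mathbb EV)}+bt/3 .$$

**Lemma 17 (Intrinsic matrix Bernstein inequality [17, Theorem 7.3.1]).** *Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\sqrt{\|V\|}+b/3$,*
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$

**Lemma 18 (Gaussian product inequality [14]).** *For every centered Gaussian vector $Y$, possibly degenerate, and all real $t_j\ge0$,*
$$\mathbb E\prod_j|Y_j|^{t_j}\ge\prod_j\mathbb E|Y_j|^{t_j}.$$

The last lemma uses the change of measure from the classical proof of Cramér's theorem.

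**Lemma 19.** *Let $Y$ be a centered Gaussian vector with at most $k$ coordinates, each of variance one, and let $Y^{(1)},Y^{(2)},\dots$ be independent copies. Let $a$ and $\theta$ be as in (2). For every $\epsilon>0$ there are $m\in\mathbb N$, $\Gamma>1$ and $\epsilon_0\in(0,1)$ such that*
$$\mathbb P\Big(\prod_{i=1}^ma\,(Y_j^{(i)})^2>\Gamma\ \text{ and }\ \min_{i\le m}|Y_j^{(i)}|>\epsilon_0\ \text{ for all }j\Big)>\Gamma^{-k\theta-\epsilon}.$$

*Proof.* Put $X_j=\log(aY_j^2)$, $\Lambda(t)=\log\mathbb Ee^{\langle t,X\rangle}$ and $\Lambda_1(s)=\log\mathbb Ee^{sX_1}$. By Hölder's inequality, $\Lambda$ is finite, hence smooth, near the nonnegative orthant.

Let $\kappa=\Lambda_1'(\theta)>0$. By strict convexity, $\kappa s-\Lambda_1(s)$ has maximum $\kappa\theta$ and tends to $-\infty$ as $s\to\infty$. Lemma 18 gives $\Lambda(t)\ge\sum_j\Lambda_1(t_j)$. Hence $\kappa\sum_jt_j-\Lambda(t)$ attains its maximum over the orthant at some $t^*$, and this maximum is at most $k\theta\kappa$.

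Let $Q$ have density $e^{\langle t^*,X\rangle-\Lambda(t^*)}$ with respect to the law $\mathbb P$ of $Y$. The optimality conditions say that $\partial_j\Lambda(t^*)\ge\kappa$, with equality when $t_j^*>0$. Thus
$$\mathbb E_QX_j\ge\kappa\ \text{ for all }j,\qquad \mathbb E_Q\log\frac{dQ}{d\mathbb P}\le k\theta\kappa.\tag{14}$$

Choose $\epsilon'\in(0,\kappa)$ with $(k\theta+\epsilon)(\kappa-\epsilon')>k\theta\kappa+\epsilon'$, and put $\Gamma=e^{m(\kappa-\epsilon')}$. For large $m$, the law of large numbers gives $Q^{\otimes m}$-probability at least $1/2$ to the following event: all the products exceed $\Gamma$, and the log-likelihood ratio is at most $m(k\theta\kappa+\epsilon')$. Under the original law, all the products therefore exceed $\Gamma$ with probability at least $\frac12e^{-m(k\theta\kappa+\epsilon')}$. For large $m$ this is larger than $\Gamma^{-k\theta-\epsilon}$. Finally, take $\epsilon_0$ small enough to preserve the strict inequality. ∎

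**Remark.** Lemma 18 was used only to obtain (14). If instead $Q$ is the law of $\sqrt{10/a}\,Y$, then $\mathbb E_QX_j=\log10+\mathbb E\log Y_j^2>1$ and the relative entropy is at most $5k/a$. So (14) holds with $\kappa=1$ and with $5/a$ in place of $\theta$. This proves Theorem 2 with the exponent $5k/a+\epsilon$ without using [14].
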